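\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{xspace}
\usepackage{hyperref}

\DeclareMathOperator{\score}{score}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\genthiele}{\textsc{Generalized Thiele}\xspace}
\newcommand{\tthiele}{\textsc{$\cT$-Thiele}\xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Approximation Dichotomies for Thiele Voting Rules\\ on Elections with Forbidden Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the approximability of Thiele rules on domains of approval elections that are defined by finitely many forbidden subprofiles, called patterns.
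We prove that on every such domain, Generalized Thiele with additive candidate bonuses is either APX-hard or has a polynomial-time approximation scheme (PTAS) based on local search.
The dividing line is the presence of one kind of gadget, which we call a fork.
Bonuses can be dropped from the statement whenever every voter in the patterns approves at least two candidates.
The dichotomy holds for each family of weight sequences that is closed under sums, scaling and shifts.
This covers the weighted Chamberlin--Courant rule (Maximum Coverage), as well as weighted Proportional Approval Voting (PAV) with preselected representatives.
For a single forbidden pattern we obtain an explicit classification that needs no bonuses.
If every component of the pattern is a path or a broom, then Generalized Thiele has a PTAS and is FPT in the maximum ballot size plus the maximum number of supporters of a candidate.
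Otherwise, PAV with voter multiplicities is APX-hard even when both parameters are constant.
\end{abstract}

\section{Introduction}

Thiele rules elect a committee that maximizes the total satisfaction of the voters, where each additional approved member is worth no more to a voter than the previous one.
The best-known examples are Proportional Approval Voting (PAV) and the Chamberlin--Courant rule (CC).
Both are NP-hard to compute~\cite{AGG,SFL}, and neither has an approximation scheme on general elections unless $\mathrm{P}=\mathrm{NP}$~\cite{Feige,DMMS}.

Restricting the ballots can remove this hardness.
Thiele rules are computable in polynomial time on the Candidate Interval (CI) domain~\cite{Peters} and on the Voter Interval (VI) domain~\cite{MS,ALSV}.
Lassota and Sornat~\cite{LS} exhibited a tractable domain of a very different kind, in which each candidate has at most two supporters.
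Such elections can be highly connected, and they are tractable because they are matching problems.
The same authors showed that on VI the problem is FPT in $\Delta_C+\Delta_V$, the largest number of supporters plus the largest ballot size, and asked how far this extends.

These results treat one domain at a time.
We ask which restrictions help at all.
The bound of two supporters forbids one small subprofile, namely a candidate with three supporters.
We consider \emph{all} domains obtained by forbidding finitely many subprofiles, which we call \emph{patterns}.
An answer at this level of generality has to account for matchings, so it cannot rest on the election having small separators.

\paragraph{Structural Results.}
A \emph{switch} is a small election whose optimal outcomes force three of its candidates to change their status together.
A \emph{fork} is a switch with a long path attached to each of these three candidates.
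Our main structural result (Theorem~\ref{thm:local}) concerns elections with bounded $\Delta_C$ and $\Delta_V$ that contain no fork.
In such an election, a set of candidates that beats all nearby sets by a margin proportional to their distance is globally optimal.
The proof does not decompose the election.
It starts from a local optimum that is not global, and extracts a fork from the way in which far-apart parts of the election influence each other.

\paragraph{Algorithmic Results.}
Our main result is a dichotomy (Theorem~\ref{thm:main}).
Fix any finite set of patterns, and allow each candidate to carry a nonnegative bonus.
If many disjoint copies of some fork avoid the patterns, then \genthiele is APX-hard on the domain.
Otherwise it has a PTAS, with no bound on $\Delta_C$ or $\Delta_V$.
The PTAS is a greedy phase followed by local search on a slightly smoothed score.
Thus, unless $\mathrm{P}=\mathrm{NP}$, this one method gives an approximation scheme on every such domain that has one.

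A bonus is the same as a voter who approves a single candidate.
So if every voter in the patterns approves at least two candidates, the dichotomy holds for \genthiele without bonuses.
If in addition no pattern repeats a ballot, we get a dichotomy for ordinary CC, that is, for Maximum Coverage (Corollary~\ref{cor:plain}).
For PAV, the PTAS applies to the ordinary rule, while the general hardness result also uses weighted voters who may already have preselected representatives.

For a single pattern we solve the criterion completely, and bonuses and preselected representatives are no longer needed (Theorem~\ref{thm:single}).
The good patterns are those whose components are paths or \emph{brooms}; the smallest broom is a candidate with three supporters.
For these, \genthiele has a PTAS and is FPT in $\Delta_C+\Delta_V$.
For every other pattern, PAV with voter multiplicities is APX-hard for constant values of both parameters.

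\paragraph{Structure of the Paper.}
Section~\ref{sec:prelim} fixes notation.
Section~\ref{sec:structure} introduces forks and proves the structural theorem.
Section~\ref{sec:dichotomy} proves the dichotomy, and Section~\ref{sec:single} treats a single pattern.

\subsection{Related Work}

Forbidden-pattern characterizations of approval domains were studied by Terzopoulou, Karpov and Obraztsova~\cite{TKO}.
The CI and VI domains need infinitely many patterns, so they are not among the domains classified here.
The exact algorithm for VI extends to the linearly consistent domain~\cite{ALSV}.
The case of two supporters is closely related to the minconvex factor problem of Apollonio and Seb\H{o}~\cite{AS}.

\paragraph{Approximability of Thiele Rules.}
Tight ratios on unrestricted elections are known for CC~\cite{Feige}, for PAV~\cite{DMMS} and for a broad class of other rules~\cite{BFF}.
Local search yields a PTAS for many geometric covering and packing problems~\cite{MR,CH,BRR}, and Chaplick et al.~\cite{CDRS} extended this approach to Maximum Coverage; see also~\cite{BCM}.
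These local search analyses construct an exchange graph with small separators for the class at hand.
We compare a local and a global optimum as they do, but we do not construct an exchange graph.
Our reduction to bounded degrees combines standard tools: a greedy prefix, averaging over scales, and random sampling in the style of Clarkson and Shor~\cite{CS}.

\paragraph{Dichotomy Theorems.}
The closest model for our question is Independent Set with finitely many forbidden induced subgraphs.
It is NP-hard unless one of them is a disjoint union of paths and subdivided claws~\cite{Alekseev}, and the remaining cases have a quasi-polynomial approximation scheme~\cite{CPPT}.
Subdivided claws are forks in our sense, but they are not the only ones.
Our dichotomy has the same form as that of Thapper and \v{Z}ivn\'y~\cite{TZ} for finite-valued constraint satisfaction: either a gadget expresses Max-Cut, or one generic algorithm works.
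Their theorem restricts the cost functions and not the incidence structure.
The idea that copying a bit to three places separates general constraint problems from matching-like ones appears in the work of Feder~\cite{Feder}.

\section{Preliminaries}\label{sec:prelim}

A \emph{profile} consists of candidates $C$, voters $V$ and ballots $A=(A_v)_{v\in V}$ with $A_v\subseteq C$.
We write $m=|C|$, and $V_c$ for the set of supporters of a candidate $c$.
Let $\Delta_C=\max_c|V_c|$ and $\Delta_V=\max_v|A_v|$.
An \emph{election} is a profile together with a committee size $k\le m$.

We identify a profile with its bipartite incidence graph, whose two sides are distinguished.
Its \emph{size} is its number of vertices.
A \emph{subprofile} is obtained by deleting voters and candidates, so it is an induced subgraph.
A \emph{pattern} is a nonempty profile, and a profile \emph{contains} a pattern if it has a subprofile isomorphic to it.
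For a set $\cF$ of patterns, a profile is \emph{$\cF$-free} if it contains no member of $\cF$.

A \emph{Thiele sequence} is a non-increasing sequence $w=(w_1,w_2,\dots)$ of nonnegative rationals.
Its \emph{shift} is $(w_2,w_3,\dots)$.

\begin{definition}
A \emph{Thiele family} is a set $\cT$ of Thiele sequences that contains a non-constant sequence and is closed under sums, under multiplication by nonnegative rationals, and under shifts.
\end{definition}

A \emph{weighting} of a profile assigns a sequence $w^v\in\cT$ to every voter and a rational \emph{bonus} $\beta_c$, of either sign, to every candidate.
With $f_v(s)=\sum_{j=1}^{s}w^v_j$, the score of any set $W\subseteq C$ is
\[
\score(W)=\sum_{v\in V}f_v(|A_v\cap W|)+\sum_{c\in W}\beta_c .
\]
In the problem \tthiele we are given an election and a weighting with \emph{nonnegative} bonuses, where each sequence is specified by its first $m$ terms.
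The goal is a committee of size $k$ with the maximum score, denoted by $\opt$.
In this case the score is monotone and submodular.
Three families are of particular interest:
\begin{itemize}
\item All Thiele sequences. This is \genthiele~\cite{SVX} with bonuses.
\item The multiples of $(1,0,0,\dots)$. This is CC with voter weights and bonuses.
\item The family generated by $(1,\frac12,\frac13,\dots)$. This is PAV with bonuses, where each ballot is cast by a weighted group of voters who may already have representatives outside $C$.
\end{itemize}
When we write \genthiele, CC or PAV without qualification, all bonuses are zero.
We call a problem \emph{APX-hard} if approximating it within some constant factor is NP-hard.

Three operations stay within a Thiele family.
To \emph{fix} a set of candidates, we declare each of them elected or not, delete them, and shift each sequence once for every elected candidate that the voter approves.
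This changes all scores by the same constant.
To \emph{merge} voters with equal ballots, we keep one of them and add up their sequences.
Finally, $\cT$ contains a sequence with $w_1-w_2=2$.
Give it to a voter who approves exactly two candidates, and add $1-w_1$ to both bonuses.
The total contribution is $1$ if exactly one of the two is elected, and $0$ otherwise.
We call such a voter a \emph{link}.

\section{Structure of Locally Optimal Committees}\label{sec:structure}

Fix a Thiele family $\cT$.
In this section sets of candidates may have any size, and a \emph{maximizer} is a set with the largest score.

\begin{definition}
A \emph{switch} is a profile with three distinct candidates, its \emph{terminals}, that has a weighting with the following property: the intersections of the maximizers with the set of terminals are exactly two sets, and these are complementary.
A \emph{$t$-fork} is obtained from a switch by attaching a \emph{tail} to each terminal $p_0$.
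A tail consists of new candidates $p_1,\dots,p_t$ and $t$ new voters with ballots $\{p_{j-1},p_j\}$ for $j=1,\dots,t$.
\end{definition}

The simplest switch is the \emph{claw}, a candidate joined to three terminals by three links.
Another one appears in Figure~\ref{fig:gadget}.

The next theorem shows that, in bounded degree, forks are the only obstacle to local search.

\begin{theorem}\label{thm:local}
For all integers $t,\Delta\ge1$ and every rational $\eta\in(0,1]$ there is an integer $b$ with the following property.
Consider a weighted profile with $\Delta_C,\Delta_V\le\Delta$ and a set $L\subseteq C$, and put
\[
E(R)=\score(L)-\score(L\sd R).
\]
Suppose that $|E(R)|\le7|R|$ for all $R\subseteq C$, and that $E(R)\ge\eta|R|$ whenever $|R|\le b$.
If the profile contains no $t$-fork, then $E(R)\ge0$ for all $R\subseteq C$.
\end{theorem}

\begin{proof}
Call two candidates \emph{adjacent} if they have a common supporter.
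In this proof, distances and components refer to this graph on $C$.
If $R$ and $R'$ are disjoint and no member of $R$ is adjacent to a member of $R'$, then $E(R\cup R')=E(R)+E(R')$.
With $D=\Delta^2+1$, a ball of radius $s$ has at most $D^s$ candidates.
Set
\[
M=30D^t+1,\qquad r=\lceil M/\eta\rceil,\qquad q=r+1,\qquad b=qD^{2t+2r+1}.
\]
We assume that $E$ takes a negative value, and we construct a $t$-fork.

\emph{Raising the cost of large changes.}
The function $\rho\mapsto\min_{|R|>b}(E(R)+\rho|R|)$ is piecewise linear with rational coefficients.
It is negative at $\rho=0$ and exceeds $b\ge M$ at $\rho=8$.
Choose a rational $\rho\in(0,8)$ at which it equals $M$.
Raise the bonuses in $L$ by $\rho$ and lower all other bonuses by $\rho$.
This adds $\rho|R|$ to $E(R)$, and from now on $E$ denotes the new function.
We have
\begin{equation}\label{eq:barrier}
\min\{\eta|R|,M\}\le E(R)\le15|R|\qquad\text{for all }R,
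\end{equation}
and there is a set $R^*$ with $|R^*|>b$ and $E(R^*)=M$.
In particular, $E(R)\ge\eta$ for every nonempty $R$, and $E(R)<M$ implies $|R|<r$.

\emph{Interaction between spheres.}
Greedily choose $z_1,\dots,z_q\in R^*$ with pairwise distances greater than $2t+2r+1$.
Let $Z_i$ be the set of candidates at distance less than $t$ from $z_i$, and let $B_i$ be the \emph{sphere} of candidates at distance exactly $t$.
Let $N_i$ be the ball of radius $t+r$ around $z_i$.
The sets $N_i$ are pairwise disjoint and non-adjacent.
For $Y\subseteq B=\bigcup_iB_i$ write $Y_i=Y\cap B_i$, and define
\[
\Phi(Y)=\min\{E(R):R\cap B=Y\},\qquad \Psi(Y)=\Phi(Y)-\sum_{i=1}^q\Phi(Y_i).
\]
Let $R_Y$ attain $\Phi(Y)$.
Every component of $R_Y$ meets $B$, since otherwise deleting it would decrease $E$.

Suppose that $Y$ meets at most two spheres.
Then $\Phi(Y)\le E(Y)\le30D^t<M$, so $|R_Y|<r$.
Hence every component of $R_Y$ that meets $B_i$ lies in $N_i$, and
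\[
\Phi(Y)=\sum_iE(R_Y\cap N_i)\ge\sum_i\Phi(Y_i).
\]
Now let $Y$ be arbitrary.
We have just seen that $R_{Y_i}\subseteq N_i$ for each $i$, so the union of these sets shows that $\Phi(Y)\le\sum_i\Phi(Y_i)$.
Therefore $\Psi\le0$ everywhere, and $\Psi(Y)=0$ if $Y$ meets at most two spheres.

On the other hand, $\Psi$ is negative at $Y^*=R^*\cap B$.
To see this, let $I=\{i:Y^*_i=\emptyset\}$.
For $i\in I$, the set $R^*\cap Z_i$ contains $z_i$ and is not adjacent to the rest of $R^*$.
Deleting these sets gives $\Phi(Y^*)\le M-\eta|I|$.
For $i\notin I$ we have $\Phi(Y^*_i)\ge\eta$.
Thus $\Psi(Y^*)\le M-\eta q<0$.

Let $Y$ be an inclusion-minimal set with $\Psi(Y)<0$, and put $\delta=-\Psi(Y)$.
This set meets at least three spheres, say $B_1,B_2,B_3$.
Choose $c_i\in Y_i$ for $i=1,2,3$.
For $x\in\{0,1\}^3$, let $Y^x=Y\setminus\{c_i:x_i=0\}$.
By minimality, $\Psi(Y^x)=-\delta x_1x_2x_3$.
A function of one bit is affine, so
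\begin{equation}\label{eq:cube}
\Phi(Y^x)=(\text{an affine function of }x)-\delta x_1x_2x_3 .
\end{equation}

\emph{Extracting the fork.}
Fix the candidates in $B\setminus\{c_1,c_2,c_3\}$ to their status in $L\sd Y$.
Then delete $Z_1\cup Z_2\cup Z_3$ together with all supporters of these candidates, and call the resulting weighted profile $Q$.

A supporter of a member of $Z_i$ approves only candidates in $Z_i\cup B_i$.
So once $R\cap B=Y^x$ is prescribed, the choices in $Z_1$, $Z_2$, $Z_3$ and $Q$ can be optimized independently.
The optimal contribution of $Z_i$ and its supporters depends only on $x_i$.
Consider the best score in $Q$ among the sets that disagree with $L$ on $c_i$ exactly when $x_i=1$.
By~\eqref{eq:cube}, it is an affine function of $x$ plus $\delta x_1x_2x_3$.
After adjusting the bonuses of $c_1,c_2,c_3$, it equals a constant plus
\[
\delta\Bigl(x_1x_2x_3-\tfrac13(x_1+x_2+x_3)\Bigr).
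\]
This is maximized exactly at $(0,0,0)$ and $(1,1,1)$.
Hence $Q$ is a switch with terminals $c_1,c_2,c_3$.

For $i=1,2,3$, take a shortest path $c_i=p_0,p_1,\dots,p_t=z_i$, and one common supporter for each pair of consecutive candidates.
The candidates $p_1,\dots,p_t$ lie in $Z_i$, so no voter of $Q$ approves them.
Each chosen supporter approves only members of $Z_i\cup B_i$, and $c_i$ is the only candidate of $Q$ in that set.
As the path is shortest, each chosen supporter approves exactly two of its candidates.
So $Q$ and the three paths form a subprofile that is a $t$-fork.
\end{proof}

For \genthiele, switches can be described without any weights.
Call a profile \emph{indecomposable} if its candidates can be partitioned into sets $W$ and $W'$ such that no third set $X$ has $|A_v\cap X|$ weakly between $|A_v\cap W|$ and $|A_v\cap W'|$ for all voters $v$.

\begin{proposition}\label{prop:indec}
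Let $\cT$ be the family of all Thiele sequences.
An indecomposable profile is a switch for any choice of three terminals.
Conversely, every switch has an indecomposable subprofile that includes its terminals.
\end{proposition}

\begin{proof}
Let $s_v\le s'_v$ be the two numbers $|A_v\cap W|$ and $|A_v\cap W'|$.
Give $v$ the sequence that has $s_v$ twos, then $s'_v-s_v$ ones, and then zeros.
Give each candidate $c$ the bonus $-|V_c|$.
Up to a constant, $v$ now contributes minus the distance of her count from $[s_v,s'_v]$.
So $W$ and $W'$ are the only maximizers.

Conversely, choose maximizers $W,W'$ of a switch that are complementary on the terminals, with $|W\sd W'|$ as small as possible.
Fix all candidates on which they agree.
Suppose that a third set $X$ has all its counts between those of $W$ and $W'$, and let $X'$ be its complement.
Concavity gives $\score(X)+\score(X')\ge\score(W)+\score(W')$, so $X$ is a maximizer.
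It agrees on the terminals with one of the two sets, say $W$.
Then the pair $X,W'$ contradicts minimality.
\end{proof}

\section{Results for Finitely Many Patterns}\label{sec:dichotomy}

Fix a Thiele family $\cT$ and a finite set $\cF$ of patterns.
Let $t$ be the least integer that is at least $2$ and at least the size of every pattern in $\cF$.
We say that $\cF$ \emph{admits a fork} if the disjoint union of $t$ copies of some $t$-fork is $\cF$-free.
For the family of all sequences, Proposition~\ref{prop:indec} makes this a purely combinatorial condition.

\begin{theorem}\label{thm:main}
If $\cF$ admits a fork, then \tthiele is APX-hard on $\cF$-free elections, even when $\Delta_C$ and $\Delta_V$ are bounded by a constant.
Otherwise, \tthiele has a PTAS on $\cF$-free elections.
\end{theorem}

We prove the two parts in the next two subsections.

\subsection{Hardness in the Presence of a Fork}

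\begin{proof}[Proof of the first part of Theorem~\ref{thm:main}]
Let $Q$ be the switch of an admitted fork.
Call the two optimal choices on its terminals its \emph{states}.
Scale its weighting so that every set that is in neither state scores at least $3$ less than a maximizer.

We reduce from Max-Cut on cubic graphs, which is APX-hard~\cite{AK}.
Given such a graph $H$ with $n$ vertices, take a copy of $Q$ for each vertex.
For each edge, join one unused terminal in each of the two copies by a path of $s\in\{t,t+1\}$ links, using new inner candidates.
Given the status of its ends, the path can contribute either $s$ or $s-1$, depending on parity.
Choose $s$ so that it can contribute $s$ exactly when the two copies are in different states.

Putting a copy of $Q$ into a state, if it is in neither, gains at least $3$ inside the copy and loses at most $3$ on the paths.
So the largest score of any set is $\kappa+\mathrm{maxcut}(H)$, where $\kappa=O(n)$ is known.

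Let $N=O(n)$ be the number of candidates.
Add a constant $\lambda\ge0$ to all bonuses to make them nonnegative.
Add $N$ new candidates with no supporters and bonus $\lambda$, and set $k=N$.
Now $\opt=\lambda N+\kappa+\mathrm{maxcut}(H)=O(n)$.
Since $\mathrm{maxcut}(H)\ge3n/4$, the reduction preserves a constant gap.

It remains to check that the profile is $\cF$-free.
Consider a connected subprofile of size at most $t$.
If it meets a copy of $Q$, then it lies within that copy and initial segments of its three paths, each with fewer than $t$ vertices.
Otherwise it is a path or a single vertex.
In both cases the fork contains it.
A pattern in $\cF$ has at most $t$ components.
If it occurred in our profile, we could place each component in its own copy of the fork, contradicting the choice of the fork.
\end{proof}

\subsection{Approximation Scheme in the Absence of a Fork}

Throughout this subsection, $\cF$ admits no fork.
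We need three lemmas to pass from arbitrary elections to the setting of Theorem~\ref{thm:local}.

\begin{lemma}\label{lem:few}
For every $T$ there is an integer $N(T)\ge1$ such that an $\cF$-free profile whose ballots are distinct, nonempty and of size at most $T$ has at most $N(T)\,|C|$ voters.
\end{lemma}

\begin{proof}
Take $t$ disjoint copies of the $t$-fork built on the claw.
This profile contains a member of $\cF$.
Viewing its voters as edges, it is a forest with $\tau=t(3t+4)$ vertices.
For $X\subseteq C$, consider the graph on $X$ whose edges are the sets $A_v\cap X$ of size two.
It cannot have this forest as a subgraph.
So it has at most $\tau|X|$ edges, since otherwise it would have a subgraph of minimum degree greater than $\tau$, into which the forest embeds greedily.

Call two candidates adjacent if they have a common supporter.
Let $X$ be a uniformly random subset of some $C'\subseteq C$.
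An adjacent pair in $C'$ becomes an edge of the graph on $X$ with probability at least $2^{-T}$.
Hence $C'$ spans at most $2^{T-1}\tau|C'|$ adjacent pairs.
We can therefore order $C$ so that each candidate is adjacent to at most $2^T\tau$ later ones.
A ballot consists of its first member and some later candidates adjacent to it, so $N(T)=2^{2^T\tau}$ suffices.
\end{proof}

\begin{lemma}\label{lem:clean}
For every $\Delta$ there is an integer $\xi$ such that from every $\cF$-free profile with $\Delta_C,\Delta_V\le\Delta$ we can delete at most $\xi$ vertices so that no $t$-fork remains.
\end{lemma}

\begin{proof}
There is a number $\nu$, depending only on $t$ and $\Delta$, such that any $t(\Delta+1)$ vertices meet at most $\nu$ connected subprofiles of size at most $t$.
Call a connected pattern of size at most $t$ \emph{rare} if it has at most $\nu$ occurrences.
Delete all vertices of all occurrences of rare patterns.
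Their number is bounded in terms of $t$ and $\Delta$.

Suppose that a $t$-fork remains.
Then $t$ copies of it contain some $P\in\cF$.
Every component of $P$ occurs in the fork, so it is not rare.
We can thus pick occurrences of the components in the original profile one by one, each avoiding the earlier ones and their neighbors.
This yields $P$, a contradiction.
\end{proof}

A function on the subsets of a set is \emph{additive} if it has the form $R\mapsto\sum_{c\in R}\lambda_c$.
The next lemma replaces a voter by such a function.

\begin{lemma}\label{lem:linear}
Let $L,O\subseteq C$ and $S=L\sd O$.
Consider a voter $v$ with any Thiele sequence, and let $a=w^v_1$.
For $R\subseteq S$ put $g_v(R)=f_v(|A_v\cap(L\sd R)|)-f_v(|A_v\cap L|)$.
There is an additive function $\lambda$, with coefficients in $[-a,a]$ that vanish outside $A_v$, such that $\lambda\le g_v$ and
\[
g_v(S)-\lambda(S)\le a\min\{|A_v\cap L|,|A_v\cap O|\}.
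\]
\end{lemma}

\begin{proof}
Let $\ell=|A_v\cap L|$, $x=|A_v\cap(L\setminus O)|$ and $y=|A_v\cap(O\setminus L)|$.
We may assume $x+y>0$.
Suppose that $R$ removes $i$ approved candidates from $L$ and adds $j$.
If $x\le y$, concavity gives
\[
g_v(R)\ge f_v(\ell+j)-f_v(\ell)-ai\ge\tfrac{j}{y}\bigl(f_v(\ell+y)-f_v(\ell)\bigr)-ai .
\]
The last expression is additive in $R$, and at $R=S$ it is at least $g_v(S)-ax$.
If $y<x$, then
\[
g_v(R)\ge f_v(\ell-i)-f_v(\ell)\ge\tfrac{i}{x}\bigl(f_v(\ell-x)-f_v(\ell)\bigr).
\]
This is additive as well, and at $R=S$ it is at least $g_v(S)-ay$.
\end{proof}

Call an instance \emph{normalized} if $\beta_c+\sum_{v\in V_c}w^v_1\le1$ for every candidate $c$.

\begin{proposition}\label{prop:additive}
Let $1/\eta$ be a fixed positive integer.
Given a normalized $\cF$-free instance of \tthiele, we can find in polynomial time a committee of size $k$ with score at least $\opt-25\eta k$.
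\end{proposition}

\begin{proof}
We associate the following constants with a positive integer $T$, called a \emph{scale}.
Let $\Delta=T^2N(T)/\eta$.
Take $\xi$ from Lemma~\ref{lem:clean} and $b$ from Theorem~\ref{thm:local}, increasing $b$ so that $b\ge T$.
Put
\[
h=b/\eta,\qquad U=h/\eta,\qquad T^+=(U+b)/\eta^2 .
\]
We use the $1/\eta$ scales $T_1=1$ and $T_{i+1}=T_i^+$.
If $\eta k<(T+7)\xi+4h$ for one of them, then $k$ is bounded by a constant and we try all committees.
Otherwise we run the following procedure for each scale and return the best result.

\emph{The algorithm.}
Write $a_v=w^v_1$.
Define smoothed sequences by $\tilde w^v_j=w^v_j$ for $j\le U$, and
\[
\tilde w^v_j=\max\{w^v_j,\ \tilde w^v_{j-1}-a_v/h\}\qquad\text{for }j>U.
\]
They are non-increasing, and beyond position $U$ they drop by at most $a_v/h$ per step.
Unrolling the definition gives $w^v_j\le\tilde w^v_j\le w^v_{j-h}$ for $j>U$.
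Hence the smoothing raises $f_v(s)$ by at most $a_vh$, and only when $s>U$, so by at most $\eta a_vs$.
For the smoothed score $\score'$ this gives
\begin{equation}\label{eq:smooth}
\score(W)\le\score'(W)\le\score(W)+\eta|W|,\qquad \score'(W)\le|W|.
\end{equation}

We replace the size constraint by a convex penalty.
Let $\psi_j=\min\{2,\max\{0,(j-k)/h\}\}$ and $\psi(s)=\sum_{j=1}^s\psi_j$.
Then $\psi(s)=0$ for $s\le k$, and $\psi(s)\ge2(s-k-2h)$ for all $s$.
Put
\[
G(W)=\score'(W)-\psi(|W|).
\]
Start with $L=\emptyset$.
While some $R\subseteq C$ with $|R|\le b$ satisfies $G(L\sd R)>G(L)+\eta$, replace $L$ by $L\sd R$.
Since $0\le G(L)\le m$, there are at most $m/\eta$ iterations.
Finally, add or remove arbitrary candidates to reach size $k$.

From $G(L)\ge0$ we get $|L|\ge2(|L|-k-2h)$, so $|L|\le3k$.
Removing a candidate costs at most $1$, and $|L|-k\le\psi(|L|)+2h$.
By~\eqref{eq:smooth}, the committee we return therefore has score at least
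\begin{equation}\label{eq:output}
G(L)-3\eta k-2h .
\end{equation}

\emph{Choosing the scale.}
Let $O$ be an optimal committee and $o_v=|A_v\cap O|$.
Normalization gives $\sum_va_vo_v\le k$.
The intervals $(\eta T,\eta T^+)$ are disjoint for our $1/\eta$ scales, so one scale satisfies
\begin{equation}\label{eq:scale}
\sum_{v:\ \eta T<o_v<\eta T^+}a_vo_v\le\eta k .
\end{equation}
We analyze the run for this scale.
Let $L$ be its local optimum, $\ell_v=|A_v\cap L|$ and $S=L\sd O$.
Both $|S|$ and $\sum_va_v(\ell_v+o_v)$ are at most $4k$.

For $R\subseteq S$ let $g(R)=G(L\sd R)-G(L)$.
Then $g(R)\le\eta|R|$ whenever $|R|\le b$.
The function $g$ is a sum of an additive bonus term, a penalty term, and one term $g_v$ per voter.
We now replace some terms by additive functions that are no larger on sets of size at most $b$.
The \emph{loss} of a replacement is the amount by which it lowers the value at $S$.

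\emph{Step 1: voters with $\ell_v\ge U+b$, and the penalty.}
Let $\sigma=\tilde w^v_{\ell_v+1}$.
The weights at positions $\ell_v-b+1,\dots,\ell_v+b$ differ from $\sigma$ by at most $a_vb/h=\eta a_v$.
So if $|R|\le b$, and $R$ removes $i$ approved candidates and adds $j$, then
\[
g_v(R)\ge\sigma(j-i)-\eta a_v(i+j).
\]
We replace $g_v$ by the right-hand side.
Concavity gives $g_v(S)\le\sigma(o_v-\ell_v)$, so the loss is at most $\eta a_v(\ell_v+o_v)$.
The same argument applies to the concave function $-\psi$, whose increments lie in $[-2,0]$ and change by at most $1/h$ per step.
There the coefficients have absolute value at most $3$, and the loss is at most $\eta|S|\le4\eta k$.

\emph{Step 2: other voters with $\ell_v+o_v>T$.}
We apply Lemma~\ref{lem:linear} to the smoothed sequence and lose at most $a_v\min\{\ell_v,o_v\}$.
If this minimum exceeds $\eta(\ell_v+o_v)$, then $\eta T<o_v<\ell_v/\eta<\eta T^+$, so $v$ is counted in~\eqref{eq:scale}.
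Thus the voters in Steps~1 and~2 lose at most $4\eta k+\eta k$ in total.

\emph{Step 3: the remaining voters.}
Their counts never exceed $T\le U$, so we may use their original sequences.
Fix all candidates outside $S$ to their status in $L$.
Drop the voters whose ballots become empty, and merge voters with equal ballots.
We obtain an $\cF$-free profile on $S$ with sequences in $\cT$ and distinct ballots of size at most $T$.
The first weights of the supporters of any candidate still sum to at most $1$.

By Lemma~\ref{lem:few}, at most $TN(T)|S|/\Delta=\eta|S|/T$ candidates have more than $\Delta$ supporters.
Replace all their supporters using Lemma~\ref{lem:linear}.
The loss is at most $T\cdot\eta|S|/T\le4\eta k$.
The voters that are left form a profile with $\Delta_C,\Delta_V\le\Delta$.
Let $X$ be the set of at most $\xi$ vertices that Lemma~\ref{lem:clean} deletes from it.
Replace the voters in $X$ using Lemma~\ref{lem:linear}, which loses at most $T\xi$.

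\emph{Step 4: applying the structural theorem.}
Let $g'$ be the function obtained from $g$ by all these replacements.
Then
\[
g(S)\le g'(S)+13\eta k+T\xi .
\]
Put $E(R)=2\eta|R|-g'(R)$, so that $E(R)\ge\eta|R|$ for $|R|\le b$.
Changing one candidate changes $E$ by at most $7$: at most $2$ for its bonus and its supporters, $3$ for the penalty, and $2\eta\le2$ for the first term.

Fix the candidates in $X$ to their status in $L$, and absorb all additive terms into the bonuses.
On subsets of $S\setminus X$, the function $E$ then has the form required by Theorem~\ref{thm:local}, for a profile with no $t$-fork.
Hence $E(S\setminus X)\ge0$.
It follows that $E(S)\ge-7\xi$ and $g'(S)\le8\eta k+7\xi$.
As $G(O)\ge\opt$, we conclude that
\[
\opt-G(L)\le g(S)\le21\eta k+(T+7)\xi .
\]
Together with~\eqref{eq:output} and $(T+7)\xi+2h\le\eta k$, this proves the proposition.
\end{proof}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:main}]
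Let $0<\varepsilon<1/4$.
If $k<1/\varepsilon$, try all committees.
Otherwise, let $W_0$ consist of the first $s=\lceil\varepsilon k\rceil\le2\varepsilon k$ candidates chosen by the greedy algorithm, and put $\mu=\score(W_0)/s\le\opt/(\varepsilon k)$.
If $\mu=0$, then all scores are zero.
Otherwise, fix $W_0$ as elected and divide all weights and bonuses by $\mu$.
By submodularity, every remaining candidate adds at most $\mu$ to $W_0$, so the new instance is normalized.

Let $O$ be optimal for the original instance.
By submodularity, a uniformly random subset of $O\setminus W_0$ of size $k-s$ adds at least $\frac{k-s}{k}(\opt-\score(W_0))$ to $W_0$ in expectation.
So some completion of $W_0$ has score at least $(1-2\varepsilon)\opt$.
Apply Proposition~\ref{prop:additive} with committee size $k-s$ and $\eta\le\varepsilon^2/25$.
In the original units it loses at most $25\eta k\mu\le\varepsilon\,\opt$.
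The resulting committee has score at least $(1-3\varepsilon)\opt$.
\end{proof}

For many sets of patterns, bonuses and weights can be simulated inside the domain.

\begin{corollary}\label{cor:plain}
Let $\cF$ be a finite set of patterns in which every voter approves at least two candidates.
Then \genthiele on $\cF$-free elections either is APX-hard or has a PTAS.
If in addition no pattern has two voters with the same ballot, then the same alternative holds for CC.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to the family of all sequences, and to the multiples of $(1,0,0,\dots)$.
Only the hardness part needs an argument.
Replace each bonus by a voter who approves just that candidate.
Such a voter cannot take part in an occurrence of a pattern.
For CC, note that the reduction uses a fixed finite set of numbers.
Scale them to integers and replace weights by copies of voters.
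An occurrence of a pattern uses at most one copy of each voter, so the profile stays $\cF$-free.
\end{proof}

\section{Results for a Single Pattern}\label{sec:single}

In this section, paths and distances refer to the incidence graph, and a single vertex counts as a path.
A \emph{broom} consists of a path with at least one edge that ends in a candidate, together with two more voters who approve only that candidate.
Forbidding the smallest broom gives the domain with $\Delta_C\le2$.

\begin{theorem}\label{thm:single}
Let $P$ be a pattern.
\begin{enumerate}
\item If every component of $P$ is a path or a broom, then \genthiele on $\{P\}$-free elections has a PTAS and is FPT parameterized by $\Delta_C+\Delta_V$.
\item Otherwise, PAV with integer voter multiplicities is APX-hard on $\{P\}$-free elections, even when $\Delta_C$, $\Delta_V$ and the multiplicities are bounded by a constant.
If no two voters of $P$ have the same ballot, then multiplicities are not needed.
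\end{enumerate}
\end{theorem}

Define $t$ as in Section~\ref{sec:dichotomy} for $\cF=\{P\}$.

\subsection{Paths and Brooms}

Let $B_t$ be the broom whose path has $t$ edges.
It contains every path and every broom of size at most $t$.

\begin{lemma}\label{lem:broom}
Suppose that a candidate $c$ has at least three supporters, and that some vertex of its component is at distance at least $t+2$ from $c$.
Then the profile contains $B_t$.
\end{lemma}

\begin{proof}
Take a shortest path from that vertex to $c$, and let $p,v,c$ be its last three vertices.
No supporter of $c$ approves a candidate that precedes $p$ on the path.
If $p$ and $c$ have a second common supporter $v'$, then the path up to $p$, together with $v$ and $v'$, is a broom.
Otherwise, the whole path together with two other supporters of $c$ is a broom.
In both cases the broom contains $B_t$.
\end{proof}

\begin{proof}[Proof of the first part of Theorem~\ref{thm:single}]
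Note that $t$ disjoint copies of $B_t$ contain $P$.
For the PTAS, by Theorem~\ref{thm:main} it suffices to show that every $t$-fork contains $B_t$.

Let $c_1$ be a terminal.
We claim that its component in the fork has a candidate with at least three supporters.
Suppose not, and let $W,W'$ be maximizers of the switch that are complementary on the terminals.
For each voter of the switch, pair as many of her approved candidates in $W\setminus W'$ as possible with her approved candidates in $W'\setminus W$.
Let $R$ be the component of $c_1$ in the graph formed by these pairs.
In $R$ all degrees are at most two.
Terminals have degree at most one, because one of their supporters lies on a tail.
So $R$ includes one or two terminals.

For each voter, the unpaired candidates all lie on the same side.
Hence her count under $W\sd R$ lies between her counts under $W$ and $W'$.
By concavity,
\[
\score(W\sd R)+\score(W'\sd R)\ge\score(W)+\score(W').
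\]
Thus $W\sd R$ is a maximizer that makes a third choice on the terminals.
This contradiction proves the claim.
The candidate given by the claim is at distance at least $2t\ge t+2$ from the end of the tail of $c_1$, so Lemma~\ref{lem:broom} applies.

For the exact algorithm, let $\Delta=\Delta_C+\Delta_V$.
Find a maximal collection of disjoint, pairwise non-adjacent occurrences of $B_t$.
It has fewer than $t$ members.
Let $X$ consist of their vertices and the neighbors of these vertices.
The number of candidates that lie in $X$ or are approved by a voter in $X$ is bounded in terms of $t$ and $\Delta$.
Try all ways of fixing these candidates, and then delete the voters in $X$, whose ballots are now empty.

The remaining profile does not contain $B_t$.
By Lemma~\ref{lem:broom}, each of its components either has $\Delta_C\le2$ or has at most $(\Delta+1)^{t+1}$ vertices.
Lassota and Sornat~\cite{LS} proved that \genthiele is solvable in polynomial time when $\Delta_C\le2$.
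We solve each component for every committee size, by their algorithm or by enumeration.
Dynamic programming over the components then distributes the remaining seats.
\end{proof}

\subsection{All Other Patterns}

Let $P_0$ be the pattern with three candidates $c,c',c''$ and the three ballots $\{c\}$, $\{c,c'\}$ and $\{c,c''\}$.
We give two reductions.
In both, every voter gets a \emph{price} $\pi_v\in\{1,2\}$ such that the prices of the supporters of each candidate sum to $3$.
Consequently, every committee $W$ of size $k$ satisfies
\begin{equation}\label{eq:price}
\sum_v\pi_v|A_v\cap W|=3k .
\end{equation}

\begin{figure}[ht]
\centering
\begin{tabular}{c|ccc|cc|ccc|c}
 & $a_1$ & $a_2$ & $a_3$ & $b_1$ & $b_2$ & $y_1$ & $y_2$ & $y_3$ & target\\
\hline
$u_1$ & & \checkmark & \checkmark & \checkmark & \checkmark & & & & 2\\
$u_2$ & \checkmark & & \checkmark & \checkmark & \checkmark & & & & 2\\
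$u_3$ & \checkmark & \checkmark & & \checkmark & \checkmark & & & & 2\\
$u_4$ & \checkmark & \checkmark & \checkmark & & & \checkmark & \checkmark & \checkmark & 3
\end{tabular}
\caption{A switch for PAV with terminals $y_1,y_2,y_3$. The only sets that give every voter exactly her target number of approved members are $\{a_1,a_2,a_3\}$ and its complement.}
\label{fig:gadget}
\end{figure}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:single}]
Let $P'$ be a component of $P$ that is neither a path nor a broom.

\emph{Case 1: $P'$ does not contain $P_0$.}
For some $\delta>0$, given a cubic graph $H$ with $n$ vertices and a number $\alpha$, it is NP-hard to distinguish independence number at least $\alpha$ from independence number at most $\alpha-\delta n$~\cite{AK}.
Subdivide each edge with $2t$ new vertices.
This raises the independence number by exactly $t|E(H)|$.
Let the vertices be candidates and the edges be voters, and put $k=\alpha+t|E(H)|$.

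A connected subprofile of size at most $t$ is a path, or consists of three paths that meet at a candidate.
In the latter case it is a broom or contains $P_0$.
So $P'$ does not occur.

Along each subdivided edge assign the prices $1,2,1,\dots,2,1$, and use them as multiplicities.
By~\eqref{eq:price}, the PAV score of $W$ is $3k$ minus half the total price of the edges inside $W$.
In the first case of the promise, the optimum is $3k$.
In the second, every committee spans at least $\delta n$ edges and scores at most $3k-\delta n/2$.
As $k=O(n)$, this is a constant gap.

\emph{Case 2: $P'$ contains $P_0$.}
We use a result of Petrank~\cite{Petrank}.
There are constants $d$ and $\delta>0$ for which the following is NP-hard.
Given $\tau$ triples over $3n$ elements, with each element in at most $d$ triples, distinguish the case that $n$ of the triples are disjoint from the case that at most $(1-\delta)n$ are.

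For each triple take a copy of Figure~\ref{fig:gadget}, whose four voters have price $1$.
For $i=1,2,3$ add a candidate $y'_i$ and a voter with ballot $\{y_i,y'_i\}$, target $1$ and price $2$.
For each element add a voter with target $1$ and price $1$.
She approves $y'_i$ in every triple of which her element is the $i$-th member.
Put $k=5\tau+n$; we may assume $\tau\ge n$.

An occurrence of $P_0$ needs a candidate with three supporters, two of whom each approve a candidate that the other two do not.
Only the candidates $a_i$ and $b_i$ have three supporters.
Among $u_1,u_2,u_3$, no voter has such a private candidate.
Among the supporters of $a_i$, only $u_4$ has one.
So the profile contains neither $P_0$ nor $P$.

Give a voter with target $j$ the multiplicity $\pi_v(2j+1)$.
By~\eqref{eq:price}, the PAV score equals
\[
6k+\sum_v\pi_v\Bigl((2j_v+1)\sum_{i=1}^{s_v}\frac1i-2s_v\Bigr),\qquad s_v=|A_v\cap W|,
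\]
where $j_v\le3$ is the target of $v$.
The term of $v$ is largest at $s_v=j_v$, and it is smaller by at least $1/4$ at every other value.

Suppose that the seven voters of a triple meet their targets.
Comparing $u_1,u_2,u_3$ shows that $a_1,a_2,a_3$ have the same status.
So the elected candidates of the triple are either all $a_i$ and all $y'_i$, or all $b_i$ and all $y_i$.
In the first case call the triple \emph{chosen}.
A chosen triple takes six seats, and the other option takes five.
Hence $n$ disjoint triples give a committee of size $k$ that meets all targets.

Conversely, suppose that a committee misses $r$ targets.
Call an element \emph{bad} if its own voter, or a voter of one of its triples, misses her target.
There are at most $3r$ bad elements, and every other element lies in exactly one chosen triple.
The chosen triples without bad elements are therefore disjoint, and they cover at least $3n-3r-6dr$ elements.
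In the second case of the promise this forces $r\ge\delta n/(2d+1)$.
All scores are $O(n)$, so we again have a constant gap.

Finally, if the ballots of $P$ are distinct, then replacing multiplicities by copies of voters creates no occurrence of $P$.
\end{proof}

\section{Conclusion and Future Work}

We showed that \genthiele with bonuses is either APX-hard or has a PTAS on every domain defined by finitely many forbidden patterns, and that the same holds for every Thiele family.
The outcome depends only on whether the patterns admit a fork.
For a single pattern, we obtained an explicit classification for \genthiele and for PAV with multiplicities, which also settles fixed-parameter tractability in $\Delta_C+\Delta_V$.

Several questions remain.
We have no bound on the size of a smallest admitted fork, so we do not know whether the criterion is decidable for an arbitrary finite set of patterns.
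We also do not know whether bonuses can always be avoided, or whether the general dichotomy holds for PAV without preselected representatives.
The swap size in our scheme grows extremely fast with $1/\varepsilon$, and it would be useful to determine how large it needs to be.

Finally, one may ask for an exact counterpart of Theorem~\ref{thm:main}.
Is \genthiele FPT in $\Delta_C+\Delta_V$ whenever the patterns admit no fork?

\end{document}
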